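# The Sharp Benefit of Anisotropic Noise: Escape Times from Minima at Every Barrier Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise aligned with the curvature of the loss is believed to help stochastic gradient descent (SGD) leave sharp minima. Zhu et al. (2019) supported this view by comparing the initial growth rates of the expected loss under aligned and isotropic noise. Under the same alignment condition, we compare the mean escape times themselves, for every dimension $D$ and every barrier height, and we allow the aligned noise to depend on the state.

For quadratic losses we give an explicit lower bound on the speed-up, and an example which nearly attains it at all barriers at once. The earlier result is the limit of a vanishing barrier. At high barriers the speed-up is exponential in $D$. For a fixed alignment coefficient $a$, the guarantee of a speed-up at all barriers has a sharp threshold, at effective Hessian rank $(2a+o(1))\log D$. We also prove a speed-up bound for smooth convex losses, without any quadratic approximation.

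## 1. Introduction

The noise of SGD is far from isotropic, and its structure affects which minima the algorithm can leave. Zhu et al. (2019) measured this effect by the indicator $\operatorname{Tr}(H\Sigma)$, where $H$ is the Hessian at a minimum and $\Sigma$ is the noise covariance. Let $\lambda_1\ge\dots\ge\lambda_D\ge0$ be the eigenvalues of $H$, and let $u$ be a leading unit eigenvector. Their main proposition assumes, for a constant $k$ and $d>1/2$, that

$$
\lambda_{k+1}<\lambda_1D^{-d},\qquad u^T\Sigma u\ge a\lambda_1\frac{\operatorname{Tr}\Sigma}{\operatorname{Tr}H}. \tag{1}
$$

It concludes that the indicator exceeds that of isotropic noise with the same trace by a factor of order $aD^{2d-1}$. However, the indicator only describes the slope of the expected loss at time zero. It does not determine which dynamics crosses a given barrier first.

Escape has since been studied from several directions. Hu et al. (2019) and Ibayashi and Imaizumi (2021) used large deviations, in fixed dimension and with vanishing learning rate. Xie et al. (2021) and Mori et al. (2022) derived Kramers-type rates for prescribed forms of the covariance. Wu et al. (2022) and Wang and Wu (2023) proved alignment for several models and related it to the instability of interpolating minima.

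Two non-asymptotic works are closest to this paper. Kersting et al. (2023) studied exit times in high dimension for a Hessian proportional to the identity. Barbieri et al. (2025) bounded the exit time from above when the noise is non-degenerate in one direction. For convex basins they also gave a lower bound which is linear in the inverse noise level.

To our knowledge, the gain in escape time that follows from (1) has not been determined. The main difficulty is a lower bound for the isotropic dynamics which remains sharp uniformly in the spectrum, the dimension and the barrier. Our contributions are as follows.

(1) We show that, among all Hessians of a given trace, isotropic noise leaves the spherical one fastest, up to a factor which tends to one as $D\to\infty$ (Proposition 1). This gives our main result, a nearly optimal bound on the speed-up at every barrier (Proposition 2).

(2) We find the worst speed-up over all barriers, up to absolute constants (Proposition 3). If $d\ge1$ in (1), the speed-up is at least of order $D$ at every barrier. If $1/2<d<1$, noise satisfying (1) can be much *slower* than isotropic noise.

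(3) We extend the benefit to smooth convex losses (Proposition 4), and check the hypothesis for the state-dependent noise of SGD in least squares (Proposition 5).

All proofs are in Appendix A.

## 2. Background

**The two dynamics.** Let $L:\mathbb R^D\to[0,\infty)$ be the loss, normalized so that $L(0)=0$. We use the diffusion model of Zhu et al. (2019), with the learning rate absorbed into the covariance:

$$
d\theta_t=-\nabla L(\theta_t)\,dt+\Sigma_t^{1/2}dW_t,\qquad\theta_0=0. \tag{2}
$$

Here $\Sigma_t$ is any progressively measurable positive semidefinite process with locally integrable trace. It may be singular and may depend on the whole past.

Given a noise magnitude $S>0$, the *isotropic dynamics* is (2) with covariance $\bar\Sigma=(S/D)I$. The comparison is at equal magnitude if $\operatorname{Tr}\Sigma_t=S$. If $\operatorname{Tr}\Sigma_t\le S$, the isotropic dynamics receives at least as much noise.

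**Alignment.** Except in Section 3.4, we take $L(\theta)=\frac12\theta^TH\theta$ with $H\succeq0$ and $H\ne0$. The *effective rank* of $H$ is $r=\operatorname{Tr}H/\lambda_1$. We call the noise *aligned* if, until escape,

$$
u^T\Sigma_tu\ge\frac{aS}{r}=\frac Sq,\qquad q:=\frac ra\ge1. \tag{3}
$$

For $\operatorname{Tr}\Sigma_t=S$ this is the second condition in (1), and $q\ge1$ is then automatic. We do not assume the first condition in (1). When it holds, it gives $r\le k+D^{1-d}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3. The time needed to escape from minima

### 3.1 The escape speed-up

**Definition 1 (Escape speed-up).** For a barrier $\delta>0$, let $\tau=\inf\{t:L(\theta_t)\ge\delta\}$, and let $\bar\tau$ be the same time for the isotropic dynamics. The *speed-up* and the *relative barrier* are

$$
R(\delta)=\frac{\mathbb E\bar\tau}{\mathbb E\tau},\qquad b=\frac{4\delta}{S}.
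$$

Two remarks explain this definition. First, for $H\succ0$ the stationary mean loss of the isotropic dynamics is $S/4$, which corresponds to $b=1$.

Second, $R$ extends the ratio of indicators. For constant $\Sigma$ with $\operatorname{Tr}(H\Sigma)>0$, Itô's formula gives

$$
\delta=\tfrac12\operatorname{Tr}(H\Sigma)\,\mathbb E\tau-\mathbb E\int_0^\tau|\nabla L|^2dt .
$$

Since $|\nabla L|^2\le2\lambda_1\delta$ before $\tau$, it follows that

$$
\lim_{\delta\to0}R(\delta)=\frac{\operatorname{Tr}(H\Sigma)}{\operatorname{Tr}(H\bar\Sigma)}. \tag{4}
$$

### 3.2 A sharp bound at every barrier

**Spherical minima.** For $\alpha>0$, write $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$ and define

$$
F_\alpha(x)=\sum_{n\ge1}\frac{x^n}{n\,(\alpha)_n},\qquad\text{so that}\qquad xF_\alpha''+(\alpha-x)F_\alpha'=1. \tag{5}
$$

In dimension $n$, with $H=\lambda I$ and $\Sigma=\sigma^2I$, Itô's formula and (5) give

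$$
\mathbb E\tau=\frac{F_{n/2}(2\delta/\sigma^2)}{2\lambda}. \tag{6}
$$

This formula is known (Graczyk and Jakubowski, 2008; Kersting et al., 2023).

**General minima.** If the eigenvalues of $H$ differ, the loss is in general not a Markov process and (6) is unavailable. We show that the spherical formula survives as a lower bound.

**Proposition 1 (Isotropic noise leaves spherical minima fastest).** *There are constants $c_D\in(0,1]$, depending only on $D$, with $\inf_Dc_D>0$ and $c_D\to1$, such that for all $H$, $S$ and $\delta$,*

$$
\mathbb E\bar\tau\ge\frac{D}{2\operatorname{Tr}H}\max\big\{b,\;c_DF_{D/2}(bD/2)\big\}.
$$

**The speed-up.** Define

$$
\Phi(b)=\frac Dr\cdot\frac{F_{D/2}(bD/2)}{F_{1/2}(bq/2)}.
$$

**Proposition 2 (Main result: the sharp benefit of anisotropic noise).**

*(1) For every $H$, every noise satisfying (3) and every $\delta>0$,*

$$
R(\delta)\ge c_D\,\Phi(b).
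$$

*(2) Let $D\ge3$, $1<r\le D-1$ and $q\ge1$. There are a Hessian of effective rank $r$ and a constant covariance of trace $S$ satisfying (3) such that, for every $\delta>0$,*

$$
R(\delta)\le C_D\,\frac r{r-1}\max\{1,b\}\,\Phi(b).
$$

*Here $C_D\le2$ depends only on $D$, and $C_D\to1$.*

Thus, for $r\ge2$ and bounded $b$, the function $\Phi$ is the best possible guarantee up to a constant factor. When $D$ and $r$ tend to infinity, the best guarantee is $(1+o(1))\Phi(b)$, uniformly over $b\le1$.

### 3.3 The effect of the barrier height

**Proposition 3 (Low, high and worst barriers).** *Assume (3).*

*(1) For every $\delta>0$,*

$$
R(\delta)\ge\frac{aD}{r^2}\,e^{-bq/2}.
$$

*(2) If $b>1$ is fixed, $D\to\infty$ and $q=o(D)$, then*

$$
\log\Phi(b)=\tfrac D2\,(b-1-\log b)+o(D).
$$

*(3) If $D\ge64$ and $q\le D^{1/3}$, then*

$$
\inf_{b>0}\Phi(b)\asymp\frac Dr\,\sqrt q\,\log(1+q)\,e^{-q/2}. \tag{7}
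$$

*The upper bound in (7) holds for all $D$ and all $q\ge1$, and is achieved at $b=1-1/(2q)$.*

**Low barriers.** Under (1),

$$
\frac{aD}{r^2}\ge\frac{a\,D^{\min\{2d-1,\,1\}}}{(k+1)^2}.
$$

By (4), part (1) therefore contains the result of Zhu et al. (2019). It also shows that their rate holds for actual escape times whenever $b\lesssim1/q$. The exponent must be capped at $1$, because the ratio (4) never exceeds $D$ at equal trace.

**High barriers.** For fixed $b>1$ and $q=o(D)$, the polynomial benefit becomes exponential in $D$. By Proposition 2(2), the rate $\frac12(b-1-\log b)$ cannot be improved.

**The worst barrier.** By Proposition 2, for $2\le r\le D-1$ the right side of (7) is the order of the worst speed-up over all Hessians, aligned noises and barriers. For fixed $a$ and $r=\gamma a\log D$, it equals

$$
D^{\,1-\gamma/2+o(1)}.
$$

So alignment guarantees a benefit at all barriers when $\gamma<2$, and it does not when $\gamma>2$.

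Now fix $a$ and $k$ in (1). If $d\ge1$, then $r\le k+1$, and for large $D$ the speed-up is at least a constant times $D$ at every barrier. If $1/2<d<1$, take $r=D^{1-d}/2$ in the example of Appendix A.3. For large $D$ this example satisfies both conditions in (1) with $k=1$. Yet at $b=1-1/(2q)$ it has $R\le\exp(-cD^{1-d})$, where $c=c(a)>0$.

### 3.4 Beyond quadratic losses

The benefit does not rely on the Gaussian structure of the quadratic model.

**Proposition 4 (The benefit in convex basins).** *Let $L\in C^2(\mathbb R^D)$ be convex with $L(0)=0$. Suppose that for a unit vector $u$ and constants $\lambda>0$ and $r,\kappa\ge1$, we have everywhere*

$$
u^T\nabla^2L\,u\le\lambda,\qquad\operatorname{Tr}\nabla^2L\le r\lambda,\qquad L(\theta)\ge\frac{\lambda}{2\kappa^2}(u^T\theta)^2.
$$

*If the noise satisfies (3), then for every $\delta>0$,*

$$
R(\delta)\ge\frac{aD}{\kappa^2r^2}\,e^{-\kappa bq}\,B(b),
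$$

*where $B(b)=1$ for $b<2$, and*

$$
B(b)=\max\Big\{1,\ \frac{e^{bD/2}}{12b^2D^2(9b)^D}\Big\}\qquad\text{for }b\ge2.
$$

*In particular, if $\kappa q\le D/4$, then $\inf_\delta R(\delta)\ge aD(\kappa r)^{-2}e^{-80\kappa q}$.*

For bounded $\kappa$, $r$ and $1/a$, the speed-up is again at least of order $D$ at every barrier. No third derivative is used, and growth is required in one direction only.

Escape times depend only on the connected component of $\{L<\delta\}$ which contains the starting point. The proposition therefore also covers a non-convex loss which agrees with such an $L$ on that basin.

## 4. The alignment of SGD noise

Condition (3) allows us to treat the SGD diffusion without freezing its covariance. Consider least squares with data $y=x^T\theta^*+\xi$, where $\xi$ is independent of $x$ and has mean zero and variance $s^2>0$. Shift $\theta^*$ to $0$. The excess loss is then $\frac12\theta^TH\theta$, with $H=\mathbb E\,xx^T$.

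For learning rate $\eta$ and batch size $m$, the covariance in (2) has the standard form

$$
\Sigma(\theta)=\frac\eta m\Big(s^2H+\operatorname{Cov}(xx^T\theta)\Big). \tag{8}
$$

**Proposition 5 (Alignment throughout the basin).** *Suppose that $\mathbb E[|x|^2(x^T\theta)^2]\le K(\operatorname{Tr}H)\,\theta^TH\theta$ for all $\theta$. Set*

$$
S=\frac\eta m(s^2+2K\delta)\operatorname{Tr}H,\qquad a=\frac{s^2}{s^2+2K\delta}.
$$

*Then $\operatorname{Tr}\Sigma(\theta)\le S$ and (3) both hold on $\{L\le\delta\}$.*

Centered Gaussian inputs satisfy the moment condition with $K=3$. For $\delta\le s^2/(2K)$ we have $a\ge1/2$. Hence, for bounded $r$ and large $D$, the SGD diffusion has a speed-up at least of order $D$ at all these barriers, uniformly in $\eta/m$.

## 5. Discussions

**What the indicator misses.** The indicator $\operatorname{Tr}(H\Sigma)$ measures how fast noise initially raises the loss. The leading direction fills quickly, but (3) only guarantees it a mean loss of $S/(4q)$. Isotropic noise fills slowly, but can reach a mean loss of $S/4$. Between these two levels, the aligned dynamics may need a rare fluctuation which the isotropic dynamics does not need. The threshold in (7) balances the cost $e^{q/2}$ of this fluctuation against the factor $D/r$.

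**Limits of the results.** All statements concern the diffusion (2), not the discrete iteration. We do not know whether $c_D=1$ is possible in every dimension. The bounds in Proposition 2 differ by a factor of order $b$ at high barriers, and the constants in Proposition 4 are not optimized.

## 6. Conclusion

We have replaced the short-time comparison of aligned and isotropic noise by a comparison of mean escape times. For quadratic losses, one explicit function gives a nearly optimal guarantee at every barrier. It recovers the known polynomial benefit at low barriers, gives an exponential benefit at high barriers, and locates the threshold for a benefit at all barriers. Similar benefits hold for smooth convex losses.

## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
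- Barbieri, D., Bonforte, M. and Ibarrondo, P. (2025). Is stochastic gradient descent effective? A PDE perspective on machine learning processes. arXiv:2501.08425.
- Graczyk, P. and Jakubowski, T. (2008). Exit times and Poisson kernels of the Ornstein–Uhlenbeck diffusion. *Stochastic Models* 24.
- Hu, W., Zhu, Z., Xiong, H. and Huan, J. (2019). Quasi-potential as an implicit regularizer for the loss function in the stochastic gradient descent. arXiv:1901.06054.
- Ibayashi, H. and Imaizumi, M. (2021). Exponential escape efficiency of SGD from sharp minima in non-stationary regime. arXiv:2111.04004.
- Kersting, H., Orvieto, A., Proske, F. and Lucchi, A. (2023). Mean first exit times of Ornstein–Uhlenbeck processes in high-dimensional spaces. arXiv:2208.04029.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Mori, T., Ziyin, L., Liu, K. and Ueda, M. (2022). Power-law escape rate of SGD. *ICML*.
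- Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109.
- Wang, M. and Wu, L. (2023). A theoretical analysis of noise geometry in stochastic gradient descent. arXiv:2310.00692.
- Wu, L., Wang, M. and Su, W. (2022). The alignment property of SGD noise and how it helps select flat minima: a stability analysis. *NeurIPS*.
- Xie, Z., Sato, I. and Sugiyama, M. (2021). A diffusion theory for deep learning dynamics: stochastic gradient descent exponentially favors flat minima. *ICLR*.
- Zhu, Z., Wu, J., Yu, B., Wu, L. and Ma, J. (2019). The anisotropic noise in stochastic gradient descent: its behavior of escaping from sharp minima and regularization effects. *ICML*. arXiv:1803.00195.

## A. Derivations and proofs

We use three published inequalities.

- **Anderson (1955).** If $Z$ is a centered Gaussian vector and $C$ is a symmetric convex set, then $P(Z+z\in C)\le P(Z\in C)$ for all $z$. Finite-dimensional approximation extends this to continuous Gaussian paths and balls in the supremum norm.
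- **Laurent and Massart (2000, Lemma 1).** For independent standard Gaussians $Z_i$, weights $w_i\ge0$ not all zero, and $y>0$,
$$P\Big(\sum_iw_i(Z_i^2-1)\ge2\|w\|_2\sqrt y+2\|w\|_\infty y\Big)\le e^{-y}.$$
- **Wang (1997).** Let $P_t$ be the semigroup of $\Delta-\nabla V\cdot\nabla$, with $V\in C^2$ convex. For bounded measurable $f\ge0$ and $p>1$,
$$(P_tf(x))^p\le P_t(f^p)(y)\,\exp\Big(\frac{p\,|x-y|^2}{4(p-1)t}\Big).$$

When we take expectations in Itô's formula, we first localize the stochastic integral. This step is left implicit.

### A.1 Estimates for $F_\alpha$

Let $\alpha\ge1/2$ and $F=F_\alpha$. Let $g$ and $G$ be the density and distribution function of the Gamma$(\alpha,1)$ law, and put $I(b)=b-1-\log b$. The series (5) gives

$$
F(x)\ge x/\alpha\quad(x\ge0),\qquad F(x)\le-\log(1-x/\alpha)\quad(0\le x<\alpha). \tag{9}
$$

The differential equation in (5) says that $(xgF')'=g$. Hence

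$$
F'(x)=\frac{G(x)}{xg(x)}=\int_0^1s^{\alpha-1}e^{x(1-s)}\,ds. \tag{10}
$$

For $\alpha=1/2$, this gives $F'(x)\le2e^x$, and $F'(x)\sim\sqrt{\pi/x}\,e^x$ as $x\to\infty$. Therefore

$$
F_{1/2}(x)\le2xe^x,\qquad F_{1/2}(x)\asymp e^x/\sqrt x\quad(x\ge1/4). \tag{11}
$$

By $G\le1$ and Stirling's formula, $F'(b\alpha)\lesssim\alpha^{-1/2}e^{\alpha I(b)}$ for all $b>0$. For $b\ge1$, restricting the integral in (10) to $s\le1/b$ gives $F'(b\alpha)\ge e^{\alpha I(b)}/\alpha$. Equation (10) also shows that $0\le F''\le F'$, so $(1-e^{-x})F'(x)\le F(x)\le xF'(x)$. Thus

$$
\alpha^{-1}e^{\alpha I(b)}\lesssim F(b\alpha)\lesssim b\sqrt\alpha\,e^{\alpha I(b)}\qquad(b\ge1). \tag{12}
$$

Finally, fix $A>1$ and let $\alpha\ge4$. By (9), $F(\alpha-\sqrt\alpha)\le\frac12\log\alpha$. On $[\alpha-\sqrt\alpha,\ \alpha+A\sqrt\alpha]$, the Stirling bound gives $F'=O_A(\alpha^{-1/2})$. Hence

$$
F(\alpha+A\sqrt\alpha)\le\tfrac12\log\alpha+O_A(1). \tag{13}
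$$

### A.2 Proof of Proposition 1

**Step 1: normalization.** Diagonalize $H$ and put

$$
\alpha=D/2,\qquad h=b\alpha,\qquad\mu_i=D\lambda_i/\operatorname{Tr}H,\qquad X_i=\sqrt{2D\lambda_i/S}\;\theta_i.
$$

Measure time in units of $D/(2\operatorname{Tr}H)$. The isotropic dynamics becomes

$$
dX_i=-\tfrac12\mu_iX_i\,dt+\sqrt{\mu_i}\,dW_i,\qquad\sum_i\mu_i=D.
$$

Let $V(x)=|x|^2/2$ and $V_t=V(X_t)$. In this proof $\tau=\inf\{t:V_t\ge h\}$ and $U(x)=\mathbb E_x\tau$. We must show that $U(0)\ge\max\{h/\alpha,\,c_DF(h)\}$.

With $Q(x)=\frac12\sum_i\mu_ix_i^2$, the generator $\mathcal A$ satisfies

$$
\mathcal A\,f(V)=\alpha f'(V)+Q\,\big(f''(V)-f'(V)\big). \tag{14}
$$

Some $\mu_i$ is at least $1$, and $\mathcal A F_{1/2}(x_i^2/2)=\mu_i$. Hence $U\le F_{1/2}(h)$ everywhere. By the Markov property,

$$
\mathbb E_0\tau^2=2\,\mathbb E_0\int_0^\tau U(X_t)\,dt\le2F_{1/2}(h)^2 .
$$

Also $\mathcal AV\le\alpha$, which proves $U(0)\ge h/\alpha$.

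For the other bound we may assume that all $\mu_i$ are positive. Indeed, replace $\mu_i$ by $(1-\rho)\mu_i+\rho$ and let $\rho\downarrow0$. With the same Brownian motion, the paths converge locally uniformly. For $h'<h$, the upper limit of the perturbed exit times at level $h'$ is therefore at most $\tau$. The second-moment bound allows us to pass to expectations, and we then let $h'\uparrow h$.

**Step 2: a stationary start.** Let $\pi=N(0,I)$ be the invariant law, and put

$$
\mathcal E(f)=\frac12\int_{V<h}\sum_i\mu_i(\partial_if)^2\,d\pi .
$$

The function $U$ is smooth on the closed ball $\{V\le h\}$, vanishes on its boundary and solves $\mathcal AU=-1$ inside. Take $f=(F(h)-F(V))_+$. Integration by parts gives

$$
0\le\mathcal E(U-f)=\int U\,d\pi-2\int f\,d\pi+\mathcal E(f).
$$

Under $\pi$, the variable $V$ has density $g$. By rotational symmetry, $\mathbb E_\pi[Q\mid V]=V$, whatever the spectrum. Using (10) and Fubini's theorem,

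$$
\mathcal E(f)=\int_0^hv\,g(v)F'(v)^2\,dv=\int_0^hGF'=\int f\,d\pi .
$$

Starting from $x$ adds a deterministic path to the centered Gaussian path started from $0$. Anderson's inequality therefore gives $U(x)\le U(0)$. Altogether,

$$
U(0)\ge\int U\,d\pi\ge\int_0^hGF'. \tag{15}
$$

This already yields a positive constant in each dimension. For $h\le1$, convexity gives $F(h)\le hF(1)\le\alpha F(1)U(0)$. For $h>1$, we have $U(0)\ge1/\alpha$ and $U(0)\ge G(1)(F(h)-F(1))$. In both cases,

$$
F(h)\le\big(\alpha F(1)+1/G(1)\big)\,U(0).
$$

Let $c_D$ be the infimum of $U(0)/F(h)$ over all $\mu$ and $h$. We have shown that $c_D>0$, and (6) shows that $c_D\le1$. It remains to prove $c_D\to1$. From now on $\alpha$ is large, and every $o(1)$ is uniform in $\mu$ and $h$.

**Step 3: the initial transient.** Put

$$
y=2\log\alpha,\qquad\varepsilon=\frac{\sqrt{Dy}+2y+1}{\alpha}.
$$

Then $\log(1/\varepsilon)=(\frac12+o(1))\log\alpha$. If $h\le\sqrt\varepsilon\,\alpha$, then (9) gives $U(0)\ge h/\alpha\ge(1-\sqrt\varepsilon)F(h)$, which suffices. Assume therefore that $h>\sqrt\varepsilon\,\alpha$, and set

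$$
z=(1-h/\alpha)_+,\qquad T=-\log(z+\varepsilon)\in[0,\log\alpha].
$$

Started from $0$, the coordinates $X_i(t)$ are independent with variances $1-e^{-\mu_it}$. Jensen's inequality gives $\mathbb EV_t\le\alpha(1-e^{-t})$. By the Laurent–Massart inequality, for $t\le T$,

$$
P\big(V_t\ge\alpha(1-e^{-T})+\sqrt{Dy}+y\big)\le e^{-y}.
$$

By (14), $e^{V_t-\alpha t}$ is a positive local martingale. The maximal inequality for positive supermartingales gives

$$
P\Big(\sup_{0\le s\le1/\alpha}(V_{t+s}-V_t)\ge1+y\Big)\le e^{-y}.
$$

Apply both bounds at each time $j/\alpha\le T$, where $j=0,1,\dots$. Outside the exceptional events, we have on all of $[0,T]$

$$
V_t<\alpha(1-e^{-T})+\alpha\varepsilon=\min\{h,\alpha\}.
$$

Hence

$$
p:=P(\tau\le T)\le2(\alpha\log\alpha+1)\alpha^{-2}=o(1).
$$

**Step 4: joining the two estimates.** The covariance of $X_T$ is at most $I$. A stationary starting point is thus distributed as $X_T$ plus an independent Gaussian vector. Conditioning on that vector and applying Anderson's inequality to the path gives $\mathbb EU(X_T)\ge\int U\,d\pi$. By the Markov property and $U\le U(0)$,

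$$
U(0)\ge(1-p)T+\mathbb E[U(X_T);\,\tau>T]\ge(1-p)T+\int U\,d\pi-p\,U(0).
$$

With (15), this becomes

$$
(1+p)\,U(0)\ge(1-p)T+\int_0^hGF'. \tag{16}
$$

Fix $A>1$ and put $h_A=\alpha+A\sqrt\alpha$. We claim that

$$
T\ge(1-o(1))\,F(\min\{h,h_A\}). \tag{17}
$$

If $z<\varepsilon$, then $T\ge-\log(2\varepsilon)=(\frac12+o(1))\log\alpha$, and (17) follows from (13).

Otherwise $z\in[\varepsilon,1-\sqrt\varepsilon]$, and $F(h)\le\log(1/z)$ by (9). The concave function $z\log(1/z)$ is smallest at an endpoint of this interval. Hence

$$
\frac{T}{\log(1/z)}\ge1-\frac{\varepsilon}{z\log(1/z)}\ge1-\max\Big\{\frac1{\log(1/\varepsilon)},\ \frac{\sqrt\varepsilon}{1-\sqrt\varepsilon}\Big\},
$$

which proves (17).

Chebyshev's inequality gives $G(h_A)\ge1-A^{-2}$. Therefore

$$
\int_0^hGF'\ge(1-A^{-2})\big(F(h)-F(\min\{h,h_A\})\big).
$$

Inserting this and (17) into (16) yields $\liminf_Dc_D\ge1-A^{-2}$. Since $A$ is arbitrary, $c_D\to1$. $\square$

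### A.3 Proof of Proposition 2

Keep $\alpha=D/2$ and $h=b\alpha$.

**Part (1).** Put $\sigma^2=S/q$ and $z_t=u^T\theta_t$. Before $\tau$, the process $z_t$ has drift $-\lambda_1z_t$ and quadratic variation rate at least $\sigma^2$. Moreover $\lambda_1z_t^2\le2\delta$. Let

$$
f(z)=\frac{F_{1/2}(\lambda_1z^2/\sigma^2)}{2\lambda_1}.
$$

This is an even power series with nonnegative coefficients, so it is convex. By (5), it solves $\frac12\sigma^2f''-\lambda_1zf'=1$. The drift of $f(z_t)$ is therefore at least $1$ before $\tau$. As $2\delta/\sigma^2=bq/2$, we obtain

$$
\mathbb E\tau\le\frac{F_{1/2}(bq/2)}{2\lambda_1}. \tag{18}
$$

Dividing the bound of Proposition 1 by (18) proves part (1).

**Part (2).** Let $\nu=(r-1)/(D-2)\in(0,1]$, and take

$$
H=\operatorname{diag}(1,\nu,\dots,\nu,0),\qquad\Sigma=S\operatorname{diag}(1/q,0,\dots,0,1-1/q).
$$

Under $\Sigma$, only the first coordinate contributes to the loss. So (18) is an equality, by (6). Under isotropic noise, the loss is at least the contribution of the middle $D-2$ coordinates. So (6) gives $\mathbb E\bar\tau\le F_{\alpha-1}(h)/(2\nu)$. Consequently,

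$$
R(\delta)\le\frac r{r-1}\,\psi(h)\,\Phi(b),\qquad\psi(h):=\frac{(\alpha-1)F_{\alpha-1}(h)}{\alpha F_\alpha(h)}.
$$

Write $t_n=h^n/(n(\alpha)_n)$. Then $\alpha t_1=h$ and $(\alpha+n)t_{n+1}\le ht_n$. Hence

$$
(\alpha-1)F_{\alpha-1}(h)=\sum_{n\ge1}(\alpha+n-1)t_n\le h\big(1+F_\alpha(h)\big).
$$

Set $C_D=1+1/F_\alpha(\alpha)$. For $b\ge1$, the last display gives $\psi(h)\le C_Db$.

The same display shows that $\alpha\psi(h)$ is the mean of $\alpha+n-1$ under weights proportional to $t_n$. The derivative of this mean with respect to $\log h$ is the variance of $n$. Thus $\psi$ is nondecreasing, and $\psi(h)\le\psi(\alpha)\le C_D$ for $b\le1$.

Finally, $F_\alpha(\alpha)\ge1$ by (9). The $n$-th term of $F_\alpha(\alpha)$ tends to $1/n$ as $\alpha\to\infty$, so $F_\alpha(\alpha)\to\infty$. Hence $C_D\le2$ and $C_D\to1$. $\square$

### A.4 Proof of Proposition 3

Part (1) follows from $\mathbb E\bar\tau\ge bD/(2\operatorname{Tr}H)$, from (18), and from the first bound in (11). Part (2) follows from (11) and (12), because $1\le r\le D$.

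For part (3), put $J=\sqrt q\,\log(1+q)\,e^{-q/2}$. At $b=1-1/(2q)$, (9) gives $F_\alpha(b\alpha)\le\log(2q)$, and (11) gives $F_{1/2}(bq/2)\gtrsim e^{q/2}/\sqrt q$. This proves the upper bound.

We turn to the lower bound. For $b\le1/2$, (9) and (11) give

$$
\frac{F_\alpha(b\alpha)}{F_{1/2}(bq/2)}\ge\frac{e^{-q/4}}q\gtrsim J.
$$

For $b\ge1/2$, (11) gives $F_{1/2}(bq/2)\lesssim e^{bq/2}/\sqrt q$. It thus suffices to prove

$$
F_\alpha(b\alpha)\gtrsim\log(1+q)\,e^{(b-1)q/2}. \tag{19}
$$

*Case $1/2\le b\le1$.* For $n\le\lceil q/4\rceil\le\sqrt D$, we have $\alpha^n/(\alpha)_n\ge e^{-n^2/D}\ge e^{-1}$. Since $b\ge e^{-2(1-b)}$, we also have $b^n\ge\frac12e^{(b-1)q/2}$. Summing these terms of (5) proves (19).

*Case $1\le b\le1+D^{-1/3}$.* Here $e^{(b-1)q/2}\le e^{1/2}$. So (19) follows from the case $b=1$ by monotonicity of $F_\alpha$.

*Case $b\ge1+D^{-1/3}$.* We have $I(b)\ge(b-1)^2/(2b)$ and $(b-1)/b\ge D^{-1/3}/2$. As $D\ge64$,

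$$
\alpha I(b)-\frac{(b-1)q}2\ge(b-1)\Big(\frac{D^{2/3}}8-\frac{D^{1/3}}2\Big)\ge\frac{D^{1/3}}8-\frac12.
$$

Since $e^{D^{1/3}/8}/D\gtrsim\log(1+D)$, the lower bound in (12) gives (19). $\square$

### A.5 A tail bound for convex Langevin dynamics

The following lemma replaces the Gaussian computations of Appendix A.2. Integrating Wang's inequality in its second variable is a standard way to bound heat kernels. We combine it with a dilation, which cancels the unknown normalizing integral.

**Lemma 1.** *Let $V\in C^2(\mathbb R^D)$ be convex with bounded Hessian and $\min V=V(0)=0$. Let $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$ with $X_0=0$. For all $t>0$ and $v\ge D$,*

$$
P\big(V(X_t)\ge v\big)\le2\,e^{3D/2}\,(4v/D)^D\,e^{-v}.
$$

*Proof.* For $0\le s\le t$, let

$$
\varphi(s,x)=\mathbb E\exp\big(|x+\sqrt2\,W_{t-s}|^2/(8t)\big).
$$

This is an increasing function of $|x|$, and it solves $\partial_s\varphi+\Delta\varphi=0$. Convexity gives $x\cdot\nabla V(x)\ge0$, so $\varphi(s,X_s)$ is a positive supermartingale. Since $\varphi(0,0)=2^{D/2}$, Markov's inequality gives

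$$
P\big(|X_t|^2>8t(v+D)\big)\le e^{-v}. \tag{20}
$$

Put $\varepsilon=D/(4v)\le1/4$, and define

$$
E=\{x:V(x)\ge v,\ |x|^2\le8t(v+D)\},\qquad Z=\int e^{-V(y)-|y|^2/(4\varepsilon t)}\,dy\in(0,\infty).
$$

Wang's inequality with $p=1/(1-\varepsilon)$ gives

$$
P(X_t\in E)^p\,e^{-|y|^2/(4\varepsilon t)}\le P_t\mathbf 1_E(y).
$$

Integrate this against $e^{-V(y)}dy$. The semigroup is symmetric for this measure, whether or not the measure is finite. Hence

$$
P(X_t\in E)^p\,Z\le\int_Ee^{-V(x)}\,dx.
$$

For $x\in E$, convexity gives $V(x)\ge(1-\varepsilon)v+V(\varepsilon x)$. Also $|\varepsilon x|^2/(4\varepsilon t)\le2\varepsilon(v+D)$. The substitution $y=\varepsilon x$ therefore yields

$$
\int_Ee^{-V(x)}\,dx\le e^{-(1-\varepsilon)v+2\varepsilon(v+D)}\,\varepsilon^{-D}Z.
$$

Cancel $Z$ and raise both sides to the power $1-\varepsilon$. This gives

$$
P(X_t\in E)\le\varepsilon^{-D}e^{-v+4\varepsilon v+2\varepsilon D}\le(4v/D)^De^{-v+3D/2}.
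$$

Adding (20) proves the lemma. $\square$

### A.6 Proof of Proposition 4

**The aligned dynamics.** As in Barbieri et al. (2025), we use the noise in one direction only. Put $z_t=u^T\theta_t$ and $\sigma^2=S/q$.

Since $L\ge0$ and $u^T\nabla^2L\,u\le\lambda$, minimizing the quadratic upper bound for $L$ along $u$ gives $(u^T\nabla L)^2\le2\lambda L$. Before $\tau$, the drift of $z_t$ is thus at most $\beta=\sqrt{2\lambda\delta}$ in absolute value. The growth condition gives $|z_t|\le\kappa\sqrt{2\delta/\lambda}$.

Let

$$
f(z)=\frac{\sigma^2}{2\beta^2}\big(e^\zeta-1-\zeta\big),\qquad\zeta=\frac{2\beta|z|}{\sigma^2}.
$$

This function is convex and $C^2$. It satisfies $\frac12\sigma^2f''-\beta|f'|=1$ and $f(z)\le z^2e^\zeta/\sigma^2$. The drift of $f(z_t)$ is at least $1$ before $\tau$, and so

$$
\mathbb E\tau\le\frac{\kappa^2bq}{2\lambda}\,e^{\kappa bq}. \tag{21}
$$

**The isotropic dynamics.** Put $V=2DL/S$, $V_t=V(\theta_t)$ and $h=bD/2$. The generator is $\mathcal A=\frac S{2D}(\Delta-\nabla V\cdot\nabla)$. It satisfies

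$$
\mathcal AV\le r\lambda,\qquad\mathcal Ae^V=(\Delta L)\,e^V\le r\lambda\,e^V.
$$

The first inequality gives $\mathbb E\bar\tau\ge h/(r\lambda)$.

Now let $b\ge2$, so that $h\ge D$. Lemma 1 applies after a linear change of time. For every $t$,

$$
\mathbb Ee^{\min\{V_t,h\}}=1+\int_0^he^vP(V_t>v)\,dv\le e^D+2h\,(2e^{3/2}b)^D\le3h(9b)^D.
$$

Itô's formula for $e^V$, stopped at $\min\{\bar\tau,T\}$, then gives

$$
e^h\,P(\bar\tau\le T)\le1+3r\lambda Th(9b)^D.
$$

Choose $T=e^h/\big(24r\lambda h(9b)^D\big)$. Then $P(\bar\tau\le T)\le e^{-1}+\frac18<\frac12$, so $\mathbb E\bar\tau\ge T/2$. Since $48h^2=12b^2D^2$, the two lower bounds combine to give, for all $b>0$,

$$
\mathbb E\bar\tau\ge\frac h{r\lambda}\,B(b).
$$

Dividing by (21) proves the main bound.

For the last assertion, let $b\ge80$. Then

$$
12b^2D^2(9b)^D\le(108b^3)^D\le e^{bD/4},
$$

so $B(b)\ge e^{bD/4}\ge e^{\kappa bq}$ when $\kappa q\le D/4$. For $b<80$, use $B(b)\ge1$. $\square$

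### A.7 Proof of Proposition 5

The sample gradient is $xx^T\theta-\xi x$. Its two terms are uncorrelated, which gives (8). Since a covariance matrix is positive semidefinite,

$$
u^T\Sigma(\theta)u\ge\frac\eta m\,s^2\lambda_1=\frac{aS}r.
$$

On $\{L\le\delta\}$, the moment condition gives

$$
\operatorname{Tr}\operatorname{Cov}(xx^T\theta)\le\mathbb E\big[|x|^2(x^T\theta)^2\big]\le2K\delta\operatorname{Tr}H.
$$

Hence $\operatorname{Tr}\Sigma(\theta)\le S$. $\square$
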